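\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\title{The Minimax Regret of Learning\\Many Unknown Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study bandits with $K$ arms whose mean rewards are sums of $d$ unknown oscillators each. No separation between frequencies is assumed. Up to logarithms and an arbitrarily small power of $K$, the minimax regret over $T$ rounds is
\[
 \min\bigl\{T,\ K^{1/3}d^{2/3}T^{2/3},\ K^{3/5}d^{2/5}T^{3/5},\ K\sqrt{dT}\bigr\}
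\]
whenever $d$ is at least polylogarithmic and at most $\max\{\sqrt K,\sqrt T/K\}$. Known frequencies allow regret $\sqrt{KdT}$, so unknown frequencies have a polynomial price and create two further regimes. With polylogarithmically many oscillators per arm, regret at long horizons is nearly $K\sqrt T$. It falls to nearly $\sqrt{KT}$ if the learner may observe one arm while playing another. The lower bound rests on a dense set of times, each of which is separated from all the others by a very sparse trigonometric polynomial. The upper bound combines a convex forecast with a short correction learned from reward-seeking choices.
\end{abstract}

\section{Introduction}
A decision maker picks one of many channels in each round. The value of every channel rises and falls as a mixture of a few cycles, whose speeds, strengths, and phases are unknown. Only the chosen channel is measured. A channel can be tested cheaply while it is nearly as good as the best one. At other times, each test gives up substantial reward.

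\citet{jayraj2026} study this task with one or two oscillators and four channels. They prove square-root regret at all frequencies. They leave the case of many competing signals open, pointing to the difficulty of controlling signals that go unobserved. We determine the price of that difficulty.

Two simple calculations frame the question. With $K$ channels, $d$ known frequencies per channel, and $T$ rounds, the task is a linear bandit with regret about $\sqrt{KdT}$. With unknown frequencies, a search over all models gives about $K\sqrt{dT}$. A frequency adds only one parameter to each oscillator, so one might expect the first rate to survive.

It does not. A few oscillators in one channel can decide which rounds are cheap for testing the others. We show that those rounds can form a set on which a few more oscillators imitate an isolated spike. Cheap measurements then say almost nothing about one another, although the signal has a short description. The learner must either search for the spikes or pay for measurements in the other rounds.

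Our main theorem gives the best balance between these options. As the horizon grows, regret passes through the powers $T$, $T^{2/3}$, $T^{3/5}$, and $T^{1/2}$. The upper and lower bounds have the same exponents of $K$, $d$, and $T$ in all four regimes.

\section{Related work}

\paragraph{Recurring rewards.}
The guarantee of \citet{jayraj2026} combines checked greedy blocks with SquareCB \citep{foster2020} over a frequency cover. Their numbers of arms and oscillators are fixed, and their lower bound has order $\sqrt T$. Our results show that the rate obtained by covering is essentially optimal at long horizons and polynomially suboptimal before them. For arms with unknown integer periods $T_i$, \citet{chen2025} first identify the periods and then obtain regret $\widetilde O(\sqrt{T\sum_iT_i})$, with a lower bound of order $\sqrt{T\max_iT_i}$. A sum of a few oscillators need not have any period.

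\paragraph{Sparse models and costly information.}
Lower bounds for general or sparse contextual bandits design the function class or the features so that the task splits into independent problems \citep{agarwal2012,flynn2025}. Here the features are fixed sinusoids of time, and the splitting must be produced by the rewards themselves. \citet{hao2020} find a transition from $T^{2/3}$ to $\sqrt T$ in sparse linear bandits by building an action set with informative but costly actions. We use the same tension between information and reward, with rounds in place of their actions.

\paragraph{Forecasting unknown oscillations.}
Fitting a filter by minimizing the largest Fourier coefficient of its residual is due to \citet{juditsky2009} and \citet{harchaoui2015}. We use that fit and their comparison of a fitted filter with an ideal one. \citet{ostrovskii2024} constrains two norms of the filter at once, as we do, and obtains nearly optimal denoising. He also shows that exact one-sided filters can be much larger than two-sided ones. We need only approximate one-sided filters, which avoid this loss. Our correction step uses Maurey's sampling argument \citep{pisier1981} and EXP4 \citep{auer2002}.

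\paragraph{Concentration of sparse signals.}
On an interval, a sum of few sinusoids cannot place much of its energy near a typical point \citep{chenprice2019}. We show that this fails strongly on certain dense sets of times. The sets are the digit spheres of \citet{behrend1946}. The additional step is to isolate each point with a bounded number of base frequencies.

\section{Many signals compete for one measurement}
\label{sec:model}
There are $K\ge2$ arms and rounds $t=1,\ldots,T$. An \emph{oscillator} is a sequence $a\cos(\omega t+\phi)$ with $|a|\le1$ and arbitrary real $\omega,\phi$. The mean of arm $i$ is a sum of at most $d$ oscillators,
\[
 \mu_i(t)=\sum_{j=1}^d a_{ij}\cos(\omega_{ij}t+\phi_{ij}).
\]
Rewards $Y_{i,t}\in[-1,1]$ are independent, with means $\mu_i(t)$. The learner knows $K,d,T$. In each round it selects one arm $A_t$ and observes $Y_{A_t,t}$. Its regret and the minimax regret are
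\[
 R_T=\sum_{t=1}^T\Bigl\{\max_i\mu_i(t)-\mu_{A_t}(t)\Bigr\},
 \qquad R^*=\inf_{\text{policies}}\ \sup_{\text{instances}}\E R_T.
\]
Throughout, $L=\lceil C_0\log(KdT)\rceil$ for a large absolute constant $C_0$, and $C,c$ denote positive absolute constants. Put
\[
 \Phi=\min\bigl\{T,\ K^{1/3}d^{2/3}T^{2/3},\ K^{3/5}d^{2/5}T^{3/5},\ K\sqrt{dT}\bigr\}.
\]

\begin{theorem}[The minimax regret]
\label{thm:main}
Suppose $d\le\max\{\sqrt K,\sqrt T/K\}$. Then $R^*\le L^C\Phi$. For every $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$, such that if also $d\ge L^{C_\varepsilon}$, then
\[
 R^*\ge K^{-\varepsilon}L^{-C_\varepsilon}\,\Phi .
\]
\end{theorem}

If $d$ and $T$ are fixed positive powers of $K$ in this range, the theorem says that $R^*=\Phi\,K^{o(1)}$. Table~\ref{tab:phases} lists the regimes for $d\le\sqrt K$.

\begin{table}[ht]
\centering\small
\caption{The four regimes of Theorem~\ref{thm:main} when $d\le\sqrt K$.}
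\label{tab:phases}
\medskip
\begin{tabular}{lll}
\toprule
\textbf{Horizon} & \textbf{Regret} & \textbf{A rule that attains it}\\
\midrule
$T\le Kd^2$ & $T$ & Any rule\\
$Kd^2\le T\le K^4/d^4$ & $K^{1/3}d^{2/3}T^{2/3}$ & Explore and follow a convex forecast\\
$K^4/d^4\le T\le K^4d$ & $K^{3/5}d^{2/5}T^{3/5}$ & Explore, forecast, and learn a correction\\
$K^4d\le T$ & $K\sqrt{dT}$ & Aggregate over all models\\
\bottomrule
\end{tabular}
\end{table}

With known frequencies the problem is a $K$-action linear bandit of dimension $2Kd$, whose classical rate is $\widetilde O(\sqrt{KdT})$ \citep{chu2011}. Unknown frequencies thus cost a factor of nearly $\sqrt K$ at long horizons. For small $d$, the cause is the link between acting and measuring.

\begin{theorem}[Separate sensing]
\label{thm:sensing}
Suppose that in each round the learner observes the reward of one arm and is scored on a second arm, chosen separately and not observed. For all $K,d,T$, some policy has expected regret at most $L^Cd\sqrt{KT}$.
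\end{theorem}

Both learners receive one number per round. For $d=\lceil L^{C_\varepsilon}\rceil$ and $T\ge K^4d^2$, their regrets are, up to logarithms, at most $\sqrt{KT}$ and at least $K^{1-\varepsilon}\sqrt T$.

\section{What a few oscillators can hide}
\label{sec:hide}
The lower bound starts from a deterministic construction.

\begin{theorem}[A dense set of isolated times]
\label{thm:isolation}
For $0<\varepsilon\le1/2$ there is an integer $c_\varepsilon\ge2$ with the following property. Let $N\ge1$, let $L\ge2+\log_2N$ be any integer, and put $\Lambda=L^{c_\varepsilon}$. There are a power of two $P\le N$ and sets $S\subseteq V\subseteq\Z/P\Z$ with $|S|\ge N^{1-\varepsilon}/\Lambda$. There are also $P$-periodic sequences $u$ and $h_x$ for $x\in S$, each a sum of at most $\Lambda$ oscillators, such that
\begin{enumerate}
\item $0\le h_x\le1$, $h_x(x)=1$, and $h_x\le e^{-L}$ on $V\setminus\{x\}$;
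\item $|u|\le1$, $u\le0$ on $V$, and $u\ge1/\Lambda$ outside $V$.
\end{enumerate}
\end{theorem}

The digit vectors of the times in $V$ lie in a ball, and those of $S$ lie on its boundary. A tangent hyperplane separates each boundary point from the rest. Its normal vector has entries too large to be read by one frequency without wrapping around the circle. We expand the normal in a smaller base and use one frequency for each place. The number of places depends only on $\varepsilon$.

An arm with mean $u$ makes every test of a weak arm costly outside $V$. Inside $V$, an arm whose mean is multiplied by $h_x$ is visible only at the times $x$. We now choose what to multiply.

\paragraph{Weak oscillators that align.}
Fix a sequence $h$ with values in $[0,1]$, a prime $q\le K$, a residue $y$ modulo $q$, an amplitude $a>0$, and positive integers $M,r$ with $Mr\le d$. Draw $\nu_1,\ldots,\nu_M$ uniformly from $[0,1)$ and $n_{jl}$ uniformly from $\Z/q\Z$, all independently. Set
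\begin{equation}\label{eq:signal}
 f(t)=a\,h(t)\sum_{j=1}^M\sum_{l=1}^r\re\chi_{jl}(t),
 \qquad
 \chi_{jl}(t)=\exp\Bigl\{2\pi\ii\Bigl(\nu_jt+\frac{n_{jl}(t-y)}q\Bigr)\Bigr\}.
\end{equation}
When $t\equiv y\pmod q$, the $r$ terms of each group coincide. The signal is then about $\sqrt r$ times its usual size. For a set $I$ of rounds, define its load on residue $v$ by
\[
 \lambda(v)=a^2\sum_{t\in I:\ t-y\equiv v\ (\mathrm{mod}\ q)}h(t)^2 .
\]
With $\eta=L^{-4}$, call $I$ \emph{light} if
\begin{equation}\label{eq:light}
 \|\lambda\|_1\le\eta,\qquad r^2\lambda(0)\le\eta,\qquad r^2\|\lambda\|_2^2\le\eta .
\end{equation}

\begin{proposition}[Light sampling reveals almost nothing]
\label{prop:hide}
Suppose $aMr\le\eta$. In each round an observer decides, from its past observations and private randomness, whether to see a reward in $\{-1,1\}$. Assume that its set of observed rounds is always light. Compare rewards with the random mean $f$ to rewards with mean zero. The two joint laws of the private randomness and the observations are within $2\eta$ in total variation.
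\end{proposition}

\paragraph{Where the exponents come from.}
The following outline ignores small factors; Appendix~\ref{app:lower} gives the proof. A learner with regret $R$ can afford $R/K$ costly tests per arm. With $|S|\approx N=T/R$, its cheap tests meet an arm's hidden point $x$ equally often. Amplitude $a\approx\sqrt{K/R}$ therefore stays hidden. Taking $q\approx K/N$ makes about one arm align in each round of $S$. Lightness permits $r\approx\min\{d,\sqrt q\}$, and an aligned arm has mean about $a\sqrt{rd}$. Missing these arms gives $R^3\gtrsim KT^2rd$. The two values of $r$ yield the $T^{2/3}$ and $T^{3/5}$ rates. The square-root regime begins when $N$ reaches $K$.

\section{Explore, filter, and correct}
\label{sec:upper}
Fix $0<p\le1/(2K)$. Each round independently receives each label $(i,\ell)\in\{1,\ldots,K\}\times\{1,2\}$ with probability $p$, and otherwise no label. A round labelled $(i,\ell)$ observes arm $i$. We describe the forecast for one arm and omit its index. Its two data streams are
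\[
 y^\ell(t)=p^{-1}Y_{i,t}\,\mathbf 1\{\text{round $t$ has label }(i,\ell)\},\qquad \ell=1,2 .
\]

\paragraph{Fit a filter on the first stream.}
A real polynomial $H(z)=\sum_\tau H_\tau z^\tau$ acts on sequences by $(Hv)(t)=\sum_\tau H_\tau v(t-\tau)$. Norms and integrals of functions on the unit circle use normalized arc length. Put $\kappa=dL^5$. For each power of two $n\ge\kappa/p$, \emph{epoch $n$} consists of the rounds $2n<t\le\min\{4n,T\}$. Define
\begin{align*}
 \mathcal H_n&=\{H:\deg H\le n,\ H(0)=1,\ \|H\|_\infty\le3,\ \|1-H\|_1\le\kappa/n\},\\
 |v|_t&=\sup_\theta\Bigl|\sum_{\tau=1}^nv(t-\tau)e^{-\ii\tau\theta}\Bigr| .
\end{align*}
Let $\widehat H_t$ minimize $|Hy^1|_t$ over $\mathcal H_n$. This is a convex problem.

\paragraph{Forecast from the second stream.}
The forecast and the residual spectrum are
\[
 g(t)=\bigl((1-\widehat H_t)y^2\bigr)(t),\qquad
 W_t(\theta)=\sum_{\tau=1}^n(\widehat H_ty^2)(t-\tau)\,e^{-\ii\tau\theta}.
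\]
Both use only labelled rounds before $t$.

\begin{proposition}[The forecast error is nearly linear in the residual]
\label{prop:forecast}
For each arm and epoch there is a fixed function $\psi$ on the circle with $\|\psi\|_1\le\kappa/n$ such that, with probability at least $1-1/T$, simultaneously for all arms, epochs, and their rounds,
\[
 \|W_t\|_\infty\le L^3\sqrt{n/p},\qquad
 \Bigl|\mu(t)-g(t)-\int\psi W_t\Bigr|\le L^C\Bigl(\sqrt{\frac d{np}}+d\sqrt{\frac pn}\Bigr).
\]
In particular, $|\mu(t)-g(t)|\le L^Cd/\sqrt{np}$.
\end{proposition}

The same $\psi$ serves the whole epoch, although the fitted filter changes. A few sampled values of $W_t$ can therefore approximate the main error throughout the epoch. The right values can be learned while seeking reward. A \emph{feature} is one of the sequences $0$, $\pm\re W_t(\theta)$, or $\pm\im W_t(\theta)$, where $\theta$ is a multiple of $2\pi/T^3$.

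\medskip\noindent\begin{minipage}{\linewidth}\hrule\vspace{5pt}
\textbf{Algorithm 1. Filtered forecasts with learned corrections}\par\vspace{2pt}\small
\textbf{Input:} $K,d,T$, an exploration rate $p$, and a correction length $s\le T$.
\begin{enumerate}
\item In a labelled round, play the labelled arm. In other rounds before the first epoch, play any arm.
\item If $s=0$, play an arm with largest forecast $g(t)$ in each remaining round.
\item If $s\ge1$, let an expert assign a list of $s$ features to every arm. It adds $2\kappa/n$ times their average to that arm's forecast and recommends an arm with the largest result. Run a fresh copy of EXP4 over all experts on the unlabelled rounds of each epoch.
\end{enumerate}
\hrule\end{minipage}\medskip

With $p=\Phi/(2KT)$, the choice $s=0$ attains the $T^{2/3}$ rate and $s=\lceil\Phi^2/(K^2T)\rceil$ attains the $T^{3/5}$ rate, each in its own regime.

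\section{Conclusion}
Many unknown oscillators are polynomially harder to learn from bandit feedback than their parameter count suggests. Competing signals determine when measurements are affordable, and the affordable rounds can conceal the structure of a signal. Theorem~\ref{thm:main} gives the resulting exponents.

The theorem does not settle bounded $d$, or horizons $T<K^2d^2$ when $d>\sqrt K$. Its lower bound is asymptotic, with a large logarithmic overhead, and lets different arms use different frequencies. Our policies for the last two regimes enumerate exponentially many experts. We do not know whether the $T^{3/5}$ rate is attainable in polynomial time.

\appendix
\section{Proof guide and standard tools}
\label{app:tools}
Appendix~\ref{app:isolation} proves Theorem~\ref{thm:isolation}, and Appendix~\ref{app:hide} proves Proposition~\ref{prop:hide}. Appendix~\ref{app:lower} combines them into the lower bound. Appendix~\ref{app:upper} proves Proposition~\ref{prop:forecast}, Theorem~\ref{thm:sensing}, and the upper bound.

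The constants $C,c$ do not depend on $C_0$. We choose $C_0$ last, so that $L$ exceeds each absolute constant used below and $e^{L/2}$ exceeds each of the finitely many fixed polynomials in $K,d,T,L$ that occur. An event is \emph{negligible} if its probability is at most such a polynomial times $e^{-L}$.

We use two results of \citet{auer2002}. For bounded rewards, $K$ arms, at most $n$ rounds, and $\mathcal E\ge2$ experts, EXP4 has expected regret at most $C\sqrt{Kn\log\mathcal E}$ against each expert. There is also a prior on stationary $K$-armed Bernoulli bandits under which every policy has expected regret at least $c\min\{n,\sqrt{Kn}\}$ in $n$ rounds. The next two martingale facts are standard as well; the second is the energy inequality \citep{garsia1973}.

\begin{lemma}[Two martingale bounds]
\label{lem:martingale}
Let $(\mathcal A_t)_{t=0}^T$ be a filtration.
\begin{enumerate}
\item[(a)] Let $Z_t$ be a complex martingale with $Z_0=0$ and $|Z_t-Z_{t-1}|\le b_t\le4$, where $b_t$ is predictable. Outside a negligible event, $\max_t|Z_t|^2\le CL(\sum_tb_t^2+e^{-L})$.
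\item[(b)] Let $X_t\ge0$, not necessarily adapted, satisfy $\sum_tX_t\le v$ surely. Outside a negligible event, $\sum_t\E[X_t\mid\mathcal A_{t-1}]\le2Lv$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), stop just before $\sum b_t^2$ exceeds $2^je^{-L}$ and apply the maximal Azuma--Hoeffding inequality to the real and imaginary parts. Take a union bound over the $O(L)$ relevant integers $j\ge0$. For (b), put $x_t=\E[X_t\mid\mathcal A_{t-1}]$. Then $(\sum x_t)^k\le k!\sum_{t_1\le\cdots\le t_k}x_{t_1}\cdots x_{t_k}$ and $\E[\sum_{t\ge t'}x_t\mid\mathcal A_{t'-1}]\le v$. Summing the last index first gives $\E(\sum x_t)^k\le k!v^k$. Hence $\E\exp(\sum x_t/(2v))\le2$.
\end{proof}

\section{Isolating the points of a dense set}
\label{app:isolation}
\begin{proof}[Proof of Theorem~\ref{thm:isolation}]
Let $b=\lceil2/\varepsilon\rceil$, let $B$ be the power of two in $[8L,16L)$, and put $D=B^b$ and $Q=B^{b+2}$. Let $k\ge0$ be the largest integer with $Q^k\le N$, and set $P=Q^k$. Since $k\le L$,
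\begin{equation}\label{eq:nowrap}
 8kBD\le Q .
\end{equation}
Each of $k,B,D,Q$ is at most a power of $L$ depending only on $\varepsilon$. If $k=0$, then $N<Q$, and we take $S=V=\{0\}$, $h_0=1$, and $u=0$. Assume $k\ge1$.

\paragraph{The sets.}
For $w\in\Z^k$ write $t(w)=\sum_{i=0}^{k-1}w_iQ^i$. Identify each $w$ in the box $\{0,\ldots,D-1\}^k$ with the residue $t(w)$ modulo $P$. Squared norms in the box take at most $kD^2$ values; let $\rho$ be a most frequent one. Let $S$ and $V$ consist of the points of the box with $\|w\|^2=\rho$ and $\|w\|^2\le\rho$. Since $D^k=P^{b/(b+2)}$ and $P>N/Q$,
\[
 |S|\ge\frac{D^k}{kD^2}\ge\frac{N^{1-\varepsilon}}{QkD^2}.
\]

\paragraph{The isolating signals.}
Fix $x\in S$. Expanding its coordinates in base $B$ gives $x=\sum_{j=0}^{b-1}B^jx^{(j)}$ with $x^{(j)}\in\{0,\ldots,B-1\}^k$. Define
\[
 \xi_j=\sum_{i=0}^{k-1}x_i^{(j)}Q^{-i-1},\qquad
 h_x(t)=\prod_{j=0}^{b-1}\cos^{2LQ^2}\bigl(\pi\xi_j(t-t(x))\bigr).
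\]
This sequence is $P$-periodic because $P\xi_j$ is an integer. It lies in $[0,1]$ and equals one at $x$. Expanding the powers into exponentials and taking real parts writes it as a sum of at most $(2LQ^2+1)^b$ oscillators.

Let $x'\in V\setminus\{x\}$ and $w=x'-x$. If $\langle x,w\rangle=0$, then $\|x'\|^2=\rho+\|w\|^2>\rho$, which is impossible. Hence $\langle x^{(j)},w\rangle\ne0$ for some $j$. Discarding integer terms gives
\[
 \xi_jt(w)\equiv\frac{\langle x^{(j)},w\rangle}Q+\sum_{i'<i}x_i^{(j)}w_{i'}Q^{i'-i-1}\pmod1 .
\]
By \eqref{eq:nowrap}, the first term has absolute value between $1/Q$ and $1/8$. The second has absolute value at most $2kBD/Q^2\le1/(4Q)$. Thus $\xi_jt(w)$ is at distance at least $3/(4Q)$ from the integers. The bound $\cos(\pi z)\le e^{-\pi^2z^2/2}$ for $|z|\le1/2$ gives $h_x(x')\le e^{-9\pi^2L/16}\le e^{-L}$.

\paragraph{The signal that marks $V$.}
Define a function $\varphi$ on $\mathbb R/\Z$ as follows. For an integer $0\le v<Q$, its value on $[v/Q,(v+\frac12)/Q]$ is $v^2$ if $v<D$ and $kD^2$ otherwise. Interpolate linearly between these intervals. Then $0\le\varphi\le kD^2$, and $\varphi$ has Lipschitz constant at most $2QkD^2$. Put $G(t)=\sum_{i<k}\varphi(t/Q^{i+1})$.

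Let $w_i$ be the base-$Q$ digits of $t$ modulo $P$. If all digits below position $i$ are smaller than $D$, then $t/Q^{i+1}$ lies in $[w_i/Q,(w_i+\frac12)/Q]$ modulo one. So $G(t)=\|w\|^2$ on the box. Outside the box, the lowest digit that is at least $D$ gives $G(t)\ge kD^2\ge\rho+1$. Therefore $G\le\rho$ on $V$ and $G\ge\rho+1$ elsewhere.

Jackson's theorem approximates an $A$-Lipschitz periodic function uniformly within $CA/n$ by a real trigonometric polynomial of degree $n$. Replace $\varphi$ by such a polynomial with error at most $1/(4k)$ and degree at most $CQk^2D^2$. The resulting sum $\widetilde G$ is within $1/4$ of $G$. Set
\[
 u=\frac{\widetilde G-\rho-1/2}{4k^2D^2}.
\]
Then $|u|\le1$, $u\le0$ on $V$, and $u\ge1/(16k^2D^2)$ elsewhere. It is a sum of at most $CQk^3D^2$ sinusoids, each of amplitude at most one. A large enough $c_\varepsilon$ covers all the displayed bounds.
\end{proof}

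\section{Hiding a signal from an adaptive observer}
\label{app:hide}
\begin{proof}[Proof of Proposition~\ref{prop:hide}]
We work under the law with mean $f$. Let $\mathcal F_t$ contain the private randomness and the observations through round $t$. Let $I_t$ indicate that round $t$ is observed; it is $\mathcal F_{t-1}$-measurable. Write $Y_t$ for the reward, $w_t=ah(t)I_t$, and $v_t=t-y$ modulo $q$. Note that $|f|\le aMr\le1/2$. We show that the posterior of one oscillator has bounded density, and then apply Bessel's inequality.

\paragraph{One offset remains nearly uniform.}
Fix $l$. Let $\mathcal G^l_t$ be generated by $\mathcal F_t$ and all the variables in \eqref{eq:signal} except $n_{1l}$. For each residue $v$, define the martingale
\[
 \pi^l_t(v)=\E\bigl[e^{2\pi\ii n_{1l}v/q}\mid\mathcal G^l_t\bigr].
\]
It starts at zero if $v\ne0$ and is identically one if $v=0$. Omit $l$ for now, and put $\bar f_t=\E[f(t)\mid\mathcal G_{t-1}]$. Bayes' rule gives
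\[
 \pi_t(v)-\pi_{t-1}(v)=\frac{I_tY_t}{1+Y_t\bar f_t}\,
 \E\bigl[e^{2\pi\ii n_{1l}v/q}(f(t)-\bar f_t)\mid\mathcal G_{t-1}\bigr].
\]
Only the term $\chi_{1l}$ of $f$ is unknown under this conditioning. The increment is therefore bounded in absolute value by
\[
 w_t\bigl\{|\pi_{t-1}(v+v_t)|+|\pi_{t-1}(v-v_t)|+2|\pi_{t-1}(v)|\bigr\}.
\]
Set $z(v)=\max_t|\pi_t(v)|^2$ for $v\ne0$, and $z(0)=0$. By Lemma~\ref{lem:martingale}(a), outside a negligible event every $v\ne0$ satisfies
\[
 z(v)\le CL\Bigl\{\lambda(v)+\lambda(-v)+\sum_{v'}\lambda(v')\bigl[z(v+v')+z(v-v')+z(v)\bigr]+e^{-L}\Bigr\}.
\]
The first two terms account for the rounds with $v\pm v_t=0$. Taking Euclidean norms gives
\[
 \|z\|_2\le CL\bigl(2\|\lambda\|_2+3\|\lambda\|_1\|z\|_2+\sqrt q\,e^{-L}\bigr).
\]
Since $\|\lambda\|_1\le L^{-4}$, the middle term can be absorbed on the left. By Cauchy--Schwarz and \eqref{eq:light}, outside a negligible event, for every $l$,
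\begin{equation}\label{eq:offset}
 \sum_tw_t^2|\pi^l_{t-1}(v_t)|^2\le\lambda(0)+\|\lambda\|_2\|z\|_2\le CL\eta/r^2 .
\end{equation}

\paragraph{One oscillator has a bounded posterior density.}
Let $X=(\nu_1,n_{11})$. Let $\mathcal B_t$ be generated by $\mathcal F_t$ and the variables of the groups $j\ge2$, and let $\mathcal A_t=\mathcal B_t\vee\sigma(X)$. Write $f^A_t$ and $f^B_t$ for the conditional means of $f(t)$ given $\mathcal A_{t-1}$ and $\mathcal B_{t-1}$. Define
\[
 \Delta_t=I_t(f^A_t-f^B_t),\qquad
 U_t=w_t\Bigl(1+\sum_{l\ge2}|\pi^l_{t-1}(v_t)|\Bigr).
\]
The groups $j\ge2$ cancel in $\Delta_t$. For $l\ge2$ we have $\mathcal B_{t-1}\subseteq\mathcal A_{t-1}\subseteq\mathcal G^l_{t-1}$ and $|\E[\chi_{1l}(t)\mid\mathcal G^l_{t-1}]|=|\pi^l_{t-1}(v_t)|$. The tower property gives
\[
 |\Delta_t|\le\E[U_t\mid\mathcal A_{t-1}]+\E[U_t\mid\mathcal B_{t-1}].
\]
Always $\sum U_t^2\le r^2$. On the event \eqref{eq:offset}, Cauchy--Schwarz gives $\sum U_t^2\le CL\eta$. Split each $U_t^2$ according to whether that event holds. For both filtrations, apply Lemma~\ref{lem:martingale}(b) to the first part and Markov's inequality to the second. With conditional Jensen, this shows that outside a negligible event
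\begin{equation}\label{eq:drift}
 \sum_t\Delta_t^2\le CL^2\eta .
\end{equation}

Let $\varrho$ be the density of the law of $X$ given $\mathcal B_T$, relative to its uniform prior. Bayes' rule gives
\[
 \log\varrho(X)=\sum_tI_t\log\frac{1+Y_tf^A_t}{1+Y_tf^B_t}
 \le\sum_t\frac{Y_t\Delta_t}{1+Y_tf^B_t}.
\]
Each summand on the right is at most $2|\Delta_t|$ in absolute value. Its mean given $\mathcal A_{t-1}$ is $\Delta_t^2/(1-(f^B_t)^2)\le2\Delta_t^2$. By Lemma~\ref{lem:martingale}(a) and \eqref{eq:drift}, outside a negligible event,
\[
 \log\varrho(X)\le CL^2\eta+C\sqrt{L^3\eta}\le1 .
\]
In particular, the event $\varrho(X)>3$ is negligible.

\paragraph{The predicted means are small.}
As functions of $X$, the variables $\chi_{11}(1),\ldots,\chi_{11}(T)$ are orthonormal under the prior. The conditional mean $\E[\chi_{11}(t)\mid\mathcal B_T]$ is the integral of $\chi_{11}(t)\varrho$. Split this integral at $\varrho=3$. For the part with $\varrho\le3$, Bessel's inequality bounds the sum of squares over $t$ by $\int\varrho^2\mathbf 1\{\varrho\le3\}\le3$. The other part is at most $\Pr\{\varrho(X)>3\mid\mathcal B_T\}$ in absolute value. Since $\mathcal F_{t-1}\subseteq\mathcal B_T$, Jensen's inequality gives
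\[
 \sum_t\E\bigl|\E[\chi_{11}(t)\mid\mathcal F_{t-1}]\bigr|^2
 \le6+2T\Pr\{\varrho(X)>3\}\le7 .
\]
The same bound holds for every $\chi_{jl}$. Thus $\sum_t\E(\E[f(t)\mid\mathcal F_{t-1}])^2\le7(aMr)^2\le7\eta^2$. A random sign with mean $\mu$ has Kullback--Leibler divergence at most $\mu^2$ from a fair sign. The chain rule bounds the divergence between the two laws by $7\eta^2$, and Pinsker's inequality finishes the proof.
\end{proof}

\section{The regret lower bound}
\label{app:lower}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Fix $0<\varepsilon\le1/2$ and let $\Lambda=L^{c_\varepsilon}$ be as in Theorem~\ref{thm:isolation}. Then $\Lambda\ge32L$. Assume $d\ge2\Lambda^2$. Write $A\gtrsim A'$ if $A\ge K^{-C\varepsilon}\Lambda^{-C}A'$, and $A\approx A'$ if this holds in both directions. We prove $R^*\gtrsim\Phi$. Rescaling $\varepsilon$ then gives the theorem.

\paragraph{Small cases.}
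A sequence in $[-1,1]$ with period $d'=\min\{d,T\}$ is a sum of $d'$ oscillators. Placing an independent hard Bernoulli bandit on each residue gives $R^*\ge c\min\{T,\sqrt{KdT}\}$. This suffices if $T<K$ or $K<4\Lambda^4$. Assume from now on that $T\ge K\ge4\Lambda^4$.

\paragraph{The random instance.}
Put $N=\min\{K,T/\Phi\}$ and $N'=\min\{N,K/(4\Lambda^4)\}\ge1$. Apply Theorem~\ref{thm:isolation} with $N'$ to obtain $P,S,V,u,h_x$. Define
\begin{gather*}
 \alpha=\frac{|S|}P,\qquad q_0=\Bigl\lfloor\frac K{2N'}\Bigr\rfloor,\qquad J=|S|q_0,\qquad
 d_1=\Bigl\lfloor\frac d{2\Lambda}\Bigr\rfloor,\qquad r=\min\{d_1,\lfloor\sqrt{q_0}\rfloor\},\\
 M=\Bigl\lfloor\frac{d_1}r\Bigr\rfloor,\qquad m=\max\Bigl\{d^2,\frac{LT}{J|S|}\Bigr\},\qquad
 a=\frac\eta{\Lambda\sqrt m},\qquad \gamma=\frac{ar\sqrt M}2 .
\end{gather*}
Since $q_0\ge\Lambda^4$ and $|S|^2/P\ge\Lambda^{-2}$, these choices satisfy
\[
 J\le Pq_0\le K/2,\quad \alpha J\ge L^2,\quad 32L\le r\le\sqrt{q_0},\quad
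 aMr\le\eta/\Lambda,\quad a^2m\le\eta^2 .
\]

There are $J$ \emph{active} arms. Each independently draws $x$ uniformly from $S$, a uniform prime $q\in[q_0,2q_0]$, and a uniform residue $y$ modulo $q$. Its mean is then drawn from \eqref{eq:signal} with $h=h_x$. This mean is a sum of at most $2\Lambda Mr\le d$ oscillators. All other arms have mean $u$. Rewards lie in $\{-1,1\}$.

Call a round \emph{cheap} if its residue lies in $V$, and \emph{costly} otherwise. Playing an active arm in a costly round loses at least $1/(2\Lambda)$. A round is a \emph{peak} of an active arm if $t\equiv x\pmod P$ and $t\equiv y\pmod q$. As $P$ and $q$ are coprime and $Pq_0\le T$, an arm has at most $2T/(Pq_0)=2\alpha T/J$ peaks.

Fix a policy. Expectations below include the draw of the instance. We show that
\begin{equation}\label{eq:dichotomy}
 \E R_T\ge\min\Bigl\{\frac{mJ}{2\Lambda L},\ \frac{\gamma\alpha T}{400}\Bigr\}.
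\end{equation}
To do so, assume $\E R_T\le mJ/(2\Lambda L)$.

\paragraph{Plays within budget are usually light.}
Give each active arm a budget of $m$ costly plays and $LT/J$ cheap plays. Fix an active arm $i$. Let $\Pr_i$ and $\E_i$ refer to the experiment in which its rewards are replaced by fair signs. Let $I$ be its set of plays before the first play that exceeds a budget. Under $\Pr_i$, the set $I$ is independent of the arm's variables $(x,q,y)$.

Averaging over $x$, and then also over $y$, gives for the load of $I$
\[
 \E_i\|\lambda\|_1\le a^2\Bigl\{m+\frac{LT}J\Bigl(\frac1{|S|}+e^{-L}\Bigr)\Bigr\}\le3\eta^2,
 \qquad \E_i\,r^2\lambda(0)\le\frac{r^2}{q_0}\,3\eta^2\le3\eta^2 .
\]
By Chebyshev's estimate there are at least $cq_0/\log q_0$ primes in $[q_0,2q_0]$. At most $\log_2T$ of them divide the difference of two distinct rounds. Given $I$ and $x$, the mean of $\|\lambda\|_2^2$ is therefore at most $a^2\|\lambda\|_1+CL^2\|\lambda\|_1^2/q_0$. Since $ar\le1$ and $r^2\le q_0$,
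\[
 \E_i\bigl[r^2\|\lambda\|_2^2\,\mathbf 1\{\|\lambda\|_1\le1\}\bigr]\le CL^2\eta^2 .
\]
Markov's inequality now gives $\Pr_i\{I\text{ is not light}\}\le CL^2\eta=C/L^2$.

\paragraph{Few arms are exposed.}
Stop the experiment just before the first play of arm $i$ that would exceed a budget or make its set of plays fail \eqref{eq:light}. Call the arm \emph{exposed} if this stop occurs. Given $(x,q,y)$, the stopped policy is an observer as in Proposition~\ref{prop:hide}. Its private randomness consists of the policy's randomness and the parameters and rewards of all other arms. The stopped experiments under $\Pr$ and $\Pr_i$ are thus within $2\eta$ in total variation.

A stop at a play that is within budget implies that $I$ is not light. Its true probability is therefore at most $C/L^2+2\eta\le1/L$. At most $J/L$ arms exceed the cheap budget. At most $2\Lambda R_T/m$ exceed the costly budget, and this has mean at most $J/L$. The expected number of exposed arms is thus at most $3J/L$.

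\paragraph{Few peaks are played.}
Under $\Pr_i$, each cheap round of $I$ is a peak of arm $i$ with probability at most $1/J$. The expected number of its peaks played before the stop is at most $LT/J^2$. Passing to the true law adds at most $2\eta\cdot2\alpha T/J$. An exposed arm contributes at most $2\alpha T/J$ further peaks. The expected number of rounds in which the played arm is at a peak is therefore at most
\begin{equation}\label{eq:hits}
 \frac{LT}J+4\eta\alpha T+\frac{6\alpha T}L\le\frac{8\alpha T}L .
\end{equation}

\paragraph{Missing the peaks is expensive.}
At least $\alpha T/2$ rounds have residue in $S$; fix one of them. Each active arm independently has a peak there with probability at least $1/(2J)$. At a peak its mean is $arZ$, where $Z=\sum_j\cos(2\pi\nu_jt)$. This variable is symmetric, with $\E Z^2=M/2$ and $\E Z^4\le3(\E Z^2)^2$. The Paley--Zygmund inequality gives $\Pr\{Z\ge\sqrt M/2\}\ge1/24$. Hence some arm has mean at least $\gamma$ with probability at least $1-e^{-1/48}\ge1/50$.

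In the same round $u\le0$. An active arm with $t\not\equiv x$ has mean at most $aMre^{-L}\le\gamma/2$. If $t\not\equiv y$, then given the $\nu_j$ its $Mr$ terms are independent and centered. By Hoeffding's inequality its mean exceeds $\gamma/2$ with probability at most $e^{-r/32}\le e^{-L}$. Together with \eqref{eq:hits}, these bounds give
\[
 \E R_T\ge\frac\gamma2\Bigl(\frac{\alpha T}{100}-\frac{8\alpha T}L-JTe^{-L}\Bigr)\ge\frac{\gamma\alpha T}{400},
\]
where we used $\alpha\ge1/K$. This proves \eqref{eq:dichotomy}.

\paragraph{Evaluating the bound.}
The definitions give $|S|\approx N$, $\alpha\approx1$, $J\approx K$, $Mr\approx d$, and
\[
 r\approx\min\{d,\sqrt{K/N}\},\qquad m\approx\max\{d^2,T/(KN)\},\qquad \gamma^2\approx rd/m .
\]
The first term in \eqref{eq:dichotomy} is $\gtrsim T/N\ge\Phi$. It remains to show $\gamma T\gtrsim\Phi$.

Suppose $T/(KN)\ge d^2$. Then $(\gamma T)^2\approx TKNd\min\{d,\sqrt{K/N}\}$. For $N=K$ this equals $K^2dT\ge\Phi^2$. For $N=T/\Phi$ it equals
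\[
 \min\bigl\{Kd^2T^2/\Phi,\ (K^3d^2T^3/\Phi)^{1/2}\bigr\}\ge\Phi^2 .
\]

Suppose instead $T/(KN)<d^2$. Since $N\le K$, we have $d>\sqrt T/K$, so the hypothesis gives $d\le\sqrt K$. Since $N\le T/\Phi$, we also have $\Phi<Kd^2$. For $d\le\sqrt K$, every term defining $\Phi$ is at least a weighted geometric mean of $T$ and $Kd^2$. Thus $\Phi\ge\min\{T,Kd^2\}$, which forces $\Phi=T$ and $N=1$. Then $r\approx d$, $m\approx d^2$, and $\gamma\approx1$, as required.
\end{proof}

\section{Forecasts and regret upper bounds}
\label{app:upper}
\subsection{A small filter that removes the signal}
\begin{lemma}[An approximate one-sided filter]
\label{lem:filter}
If $\kappa\le n\le T$, then for any $\omega_1,\ldots,\omega_d$ there is $H\in\mathcal H_n$ with $|H(e^{\pm\ii\omega_j})|\le2e^{-L}$ for every $j$.
\end{lemma}
\begin{proof}
We use the classical device of exponentiating an analytic function with nearly nonnegative real part. Let $j_0=\lceil C_1L^2\rceil$ for a large absolute constant $C_1$, and let $n_0=\lfloor n/j_0\rfloor\ge n/(2j_0)$. Put
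\[
 k(z)=\frac2{n_0}\sum_{\tau=1}^{n_0}\Bigl(1-\frac\tau{n_0}\Bigr)z^\tau .
\]
The formula for the Fej\'er kernel and summation by parts give, for $|\theta|\le\pi$,
\[
 \re k(e^{\ii\theta})=\Bigl(\frac{\sin(n_0\theta/2)}{n_0\sin(\theta/2)}\Bigr)^2-\frac1{n_0},
 \qquad |k(e^{\ii\theta})|\le C\min\Bigl\{1,\frac1{n_0|\theta|}\Bigr\}.
\]
The squared ratio is at least $4/\pi^2$ for $|\theta|\le\pi/n_0$.

Round each $\omega_j$ to a nearest multiple of $2\pi/n_0$. Let $\Omega$ be the set of these points and their negatives modulo $2\pi$, without repetition. The polynomial $F(z)=3L\sum_{\nu\in\Omega}k(ze^{-\ii\nu})$ is real and vanishes at zero. On the circle,
\[
 \re F\ge-\frac{6Ld}{n_0}\ge-1,\qquad \re F(e^{\pm\ii\omega_j})\ge\frac{12L}{\pi^2}-1\ge L .
\]
Summing the bound on $|k|$ over distinct grid points gives $\|F\|_\infty\le CL^2$, with $C$ independent of $C_1$. Integrating it gives $\|F\|_1\le CdL^2/n_0\le CdL^4/n$.

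Set $H=\sum_{j=0}^{j_0}(-F)^j/j!$. It has degree at most $n$ and $H(0)=1$. For large $C_1$ it is within $e^{-L}$ of $e^{-F}$ on the circle. Since $\re F\ge-1$, we have $|e^{-F}|\le e$ and $|1-e^{-F}|\le e|F|$. All the required bounds follow.
\end{proof}

\subsection{The forecast error}
\begin{proof}[Proof of Proposition~\ref{prop:forecast}]
Fix an arm and an epoch. Let $H_*$ be the filter from Lemma~\ref{lem:filter} for the arm's frequencies, and put $\psi(\theta)=1-H_*(e^{\ii\theta})$. A filter multiplies each complex exponential by a value of its polynomial. Hence $|H_*\mu|\le2de^{-L}$ and $|H_*\widehat H_t\mu|\le6de^{-L}$ at all times.

\paragraph{The residual spectrum is small.}
The errors $\xi^\ell(t)=y^\ell(t)-\mu(t)$ are independent over time, centered, bounded by $2/p$, and have variance at most $1/p$. Also $np\ge L$. By Bernstein's inequality, outside a negligible event,
\begin{equation}\label{eq:fourier}
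 \sup_\theta\Bigl|\sum_{t'\in I}\xi^\ell(t')e^{\ii t'\theta}\Bigr|\le C\sqrt{nL/p}
\end{equation}
for both streams and all intervals $I\subseteq\{1,\ldots,T\}$ of length at most $2n$. Here the supremum is at most twice the maximum over a grid of $Cn$ angles, so a union bound suffices.

Let $H\in\mathcal H_n$. On the rounds $t-n,\ldots,t-1$, the sequence $H\xi^\ell$ depends only on $\xi^\ell$ restricted to $t-2n,\ldots,t-1$. Filtering multiplies the bound \eqref{eq:fourier} by at most three. Restricting the output to an interval convolves its transform with a Dirichlet kernel, whose $L^1$ norm is at most $CL$. So $|H\xi^\ell|_t\le CL\sqrt{nL/p}$ for all $H\in\mathcal H_n$ at once. By minimality, $|\widehat H_ty^1|_t\le|H_*\mu|_t+|H_*\xi^1|_t$. Therefore
\[
 \|W_t\|_\infty=|\widehat H_ty^2|_t\le|\widehat H_ty^1|_t+|\widehat H_t\xi^1|_t+|\widehat H_t\xi^2|_t\le L^3\sqrt{n/p}.
\]

\paragraph{The corrected forecast is accurate.}
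Put $G=(1-\widehat H_t)+(1-H_*)\widehat H_t=1-H_*\widehat H_t$. Parseval's identity gives
\begin{equation}\label{eq:identity}
 g(t)+\int\psi W_t=(Gy^2)(t)=\mu(t)-(H_*\widehat H_t\mu)(t)+(G\xi^2)(t).
\end{equation}
We have $G(0)=0$, $\deg G\le2n$, $\|G\|_1\le4\kappa/n$, and $\|G\|_\infty\le10$. Its coefficients are thus at most $4\kappa/n$ in absolute value, and their squares sum to at most $40\kappa/n$.

Let $I^1(t')$ indicate that round $t'$ belongs to this arm's first stream. Condition on these indicators and the rewards they select. Then $G$ is fixed. The variables $\xi^2(t')$ remain independent, with variances at most $2/p$ and means
\[
 \beta(t')=\mu(t')\,\frac{p-I^1(t')}{1-p}.
\]
Since $np\ge\kappa$, Bernstein's inequality gives $|(G(\xi^2-\beta))(t)|\le CL\sqrt{\kappa/(np)}$ outside a negligible event.

Without conditioning, the $\beta(t')$ are independent, centered, bounded by two, and have variance at most $2p$. As in \eqref{eq:fourier}, their Fourier sums are at most $C\sqrt{npL}$ outside a negligible event. Then
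\[
 |(G\beta)(t)|\le C\|G\|_1\sqrt{npL}\le C\kappa L\sqrt{p/n}.
\]
Substitute these bounds in \eqref{eq:identity} and take a union bound over arms and rounds. The last assertion follows from $|\int\psi W_t|\le\kappa L^3/\sqrt{np}$.
\end{proof}

\subsection{From forecasts to regret}
At most $\min\{T,4\kappa/p\}\le2\sqrt{\kappa T/p}$ rounds precede the first epoch. A round costs at most two, so the failure event of Proposition~\ref{prop:forecast} adds at most two to expected regret. An arm with largest forecast loses at most twice the largest forecast error. Summing over the dyadic epochs, playing such an arm in any set of rounds has expected cost at most
\begin{equation}\label{eq:greedy}
 L^Cd\sqrt{T/p}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sensing}]
Take $p=1/(2K)$. Observe the labelled arm, play an arm with largest forecast, and apply \eqref{eq:greedy}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
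We distinguish which term attains $\Phi$. If $\Phi=T$, any policy suffices. For the two middle terms, take $p=\Phi/(2KT)$. The labelled rounds then cost at most $4KpT=2\Phi$ in expectation.

\paragraph{The $T^{2/3}$ regime.}
Here $\Phi^3=Kd^2T^2$. Run Algorithm 1 with $s=0$. The bound \eqref{eq:greedy} suffices because $d\sqrt{T/p}=\sqrt2\,\Phi$.

\paragraph{The $T^{3/5}$ regime.}
Here $\Phi^5=K^3d^2T^3$. Run Algorithm 1 with $s=\lceil\Phi^2/(K^2T)\rceil\le T$. Condition on all labels and all rewards observed in labelled rounds, and suppose the event of Proposition~\ref{prop:forecast} holds. The experts' recommendations are now fixed. The rewards of unlabelled rounds keep their original law.

Fix an arm and an epoch, and put $\Gamma=\kappa L^3/\sqrt{np}$. The integral $\int\psi W_t$ is real, so it equals $\int(\re\psi\,\re W_t-\im\psi\,\im W_t)$. Since $\|W_t'\|_\infty\le n\|W_t\|_\infty$, rounding the argument of $W_t$ to the feature grid changes it by at most $C\Gamma/T^2$. The rounded integral is $2\kappa/n$ times the mean of a random feature whose law does not depend on $t$. Draw $s$ independent features from this law. By Hoeffding's inequality and a union bound over rounds, some list approximates $\int\psi W_t$ within $C\Gamma\sqrt{L/s}$ throughout the epoch.

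Consider the expert that uses such a list for every arm. Its regret in each round is at most
\[
 L^C\Bigl(\frac d{\sqrt{nps}}+\sqrt{\frac d{np}}+d\sqrt{\frac pn}\Bigr).
\]
There are at most $(4T^3+1)^{Ks}$ experts, so EXP4 adds at most $CK\sqrt{nsL}$ over the epoch. Summing over epochs gives
\begin{equation}\label{eq:terms}
 \E R_T\le L^C\Bigl(\Phi+K\sqrt{sT}+d\sqrt{\frac T{ps}}+\sqrt{\frac{dT}p}+d\sqrt{pT}\Bigr).
\end{equation}

We check that each term is at most $C\Phi$. From $\Phi^3\le Kd^2T^2$ we get $\Phi^2\ge K^2T$, so $K\sqrt{sT}\le\sqrt2\,\Phi$. Next, $d^2T/(ps)\le2K^3d^2T^3/\Phi^3=2\Phi^2$. From $\Phi^2\le K^2dT$ we get $\Phi^3\ge KdT^2$, so $dT/p\le2\Phi^2$. The last term is at most $\Phi$ provided $d^2\le K\Phi$. This is clear if $d\le\sqrt K$. Otherwise $K^2d^2\le T$ by hypothesis, while $\Phi\le K\sqrt{dT}$ gives $T\le K^4d$. Thus $d\le K^2$, and $d^2\le K^2\cdot\sqrt T/K=K\sqrt T\le\Phi$. So \eqref{eq:terms} is at most $L^C\Phi$.

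\paragraph{The square-root regime.}
This case is the standard covering argument. Put every amplitude, frequency, and phase on a grid of spacing $1/(dT^2)$. This gives at most $e^{CKdL}$ models, one of which is within $C/T$ of every true mean in every round. Let each model recommend its best arm, and run EXP4 over these experts. The expected regret is at most $C+C\sqrt{KT\cdot KdL}\le L^CK\sqrt{dT}$.
\end{proof}

\end{document}
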